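# The exact rate of Gaussian approximation for excess probabilities in elliptical models

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ be an elliptical pair whose radial component is attracted to the Gumbel law, with auxiliary function $\psi$. Under a second order condition on the radius, Abdous, Fougères, Ghoudi and Soulier (*Bernoulli* **14** (2008) 1065–1088, Theorem 2) bounded the error in the Gaussian approximation of $\theta(x,y)=\mathbb P(Y\le y\mid X>x)$. This paper finds the exact rate of the best Gaussian approximation, with no second order condition. The rate is the sum of a distance involving only the marginal tail and a skewness term of order $\{\psi(x)/x\}^{3/2}$, which is absent for uncorrelated pairs. For the approximation of Abdous *et al.*, we give an explicit error bound valid for every elliptical law and every threshold, and a necessary and sufficient condition for a prescribed rate. Expansions of all orders and a multivariate version are also obtained.

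## 1. Introduction

The probability $\theta(x,y)=\mathbb P(Y\le y\mid X>x)$ describes the response of a risk $Y$ to an extreme value of another risk $X$. When $x$ lies outside the range of the data, it is usually replaced by a limiting form, and one needs to know how much accuracy this costs.

For elliptical pairs with a radius in the Gumbel domain of attraction, the limit is Gaussian; see Berman [3] and Abdous *et al.* [1]. Abdous *et al.* [2] found a second order correction, with a remainder $O(\chi(x)+\psi(x)/x)$ that is locally uniform in the standardized argument. Here $\chi$ is a rate of convergence assumed for the radial tail.

Hashorva [9] used a condition of the same kind for joint survival probabilities. Hashorva [10, Theorem 4] and Fougères and Soulier [8, Section 3.4] extended the correction to polar models. These results are upper bounds, and their remainders for $\theta$ are no smaller than that of [2]. Hashorva and Pakes [11] showed that the first order limit may equally be deduced from an assumption on the marginal tail. Lugrin *et al.* [12] studied penultimate normalizations for particular copulas. In univariate extreme value theory, rate theorems have converses (see Falk and Marohn [7]), but we know of none for the present problem.

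Our purpose is to obtain matching upper and lower bounds. The rate turns out to be governed by the marginal tail, and it can be much faster than any admissible radial rate $\chi$.

Section 2 states the bivariate results and illustrates them. Section 3 treats higher dimensions, and Section 4 concludes. All proofs are in the Appendix.

## 2. Asymptotic approximation

Let $R\ge0$ have distribution function $H$, and let $U$ be uniform on $[0,2\pi]$ and independent of $R$. For $|\rho|<1$, put $\sigma=\sqrt{1-\rho^2}$, $\kappa=\rho/\sigma$ and
$$(X,W)=R(\cos U,\sin U),\qquad Y=\rho X+\sigma W .$$
No moment condition is imposed. The standard normal distribution function and density are $\Phi$ and $\varphi$, and a bar denotes a survival function. Let $\bar F(u)=\mathbb P(X>u)$. For $x>0$ with $\bar F(x)>0$, and for $a>0$, set
$$\bar F_x(u)=\frac{\bar F(u)}{\bar F(x)}\quad(u\ge x),\qquad \delta(x,a)=\sup_{t\ge0}|\bar F_x(x+at)-e^{-t}| .$$
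The supremum norm on $[x,\infty)$ is written $\|\cdot\|_x$.

The radius is attracted to the Gumbel law, with infinite endpoint and auxiliary function $\psi$, if
$$\lim_{x\to\infty}\frac{\bar H\{x+t\psi(x)\}}{\bar H(x)}=e^{-t},\qquad t\in\mathbb R. \tag{1}$$
In that case $\psi(x)=o(x)$, and $\bar F$ satisfies (1) with the same $\psi$ (Berman [3]; see also [8, Theorem 1]). Hence
$$h=h(x):=\psi(x)/x\to0,\qquad \delta(x,\psi(x))\to0. \tag{2}$$
We use (1) only through (2).

The two approximations of [2] have the following remainders, taken at $a=\psi(x)$:
$$r_1(x,a,z)=\theta(x,\rho x+\sigma z\sqrt{xa})-\Phi(z)+\kappa\sqrt{a/x}\,\varphi(z),$$
$$r_2(x,a,z)=\theta(x,\rho x+\rho a+\sigma z\sqrt{xa})-\Phi(z).$$
Put $\Delta_i(x,a)=\sup_{z\in\mathbb R}|r_i(x,a,z)|$. The hypothesis and the main theorem of [2] read as follows.

**Assumption 1.** *There are functions $\psi(x)=o(x)$ and $\chi(x)=o(1)$, and a locally bounded integrable function $\Theta$ on $[0,\infty)$, such that, for large $x$ and all $t\ge0$,*
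$$\bigl|\bar H\{x+t\psi(x)\}/\bar H(x)-e^{-t}\bigr|\le\chi(x)\Theta(t).$$

**Theorem 1** ([2, Theorem 2]). *Under Assumption 1, $r_i(x,\psi(x),z)=O(\chi(x)+h(x))$ for $i=1,2$, locally uniformly in $z$.*

### 2.1. Main results

The error of the best Gaussian approximation is
$$D(x)=\inf_{m\in\mathbb R,\,s>0}\ \sup_{y\in\mathbb R}\bigl|\theta(x,y)-\Phi\{(y-m)/s\}\bigr| .$$
We compare it with the distance from the marginal excess law to the centered Gaussian laws conditioned to exceed $x$:
$$d(x)=\inf_{\lambda>0}\|\bar F_x-G_{x,\lambda}\|_x,\qquad G_{x,\lambda}(u)=\frac{\bar\Phi(\sqrt\lambda\,u)}{\bar\Phi(\sqrt\lambda\,x)} .$$
For a function $f\ge0$, let $f^*(x)=\sup_{x'\ge x}f(x')$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. If (1) holds, then for all sufficiently large $x$,*
$$D(x)\le 2d(x)+|\kappa|^3h(x)^{3/2}, \tag{3}$$
$$D^*(x)\ge c\,\bigl(d+|\kappa|^3h^{3/2}\bigr)^*(x). \tag{4}$$
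*In particular, for every positive nonincreasing function $\varepsilon$, one has $D=O(\varepsilon)$ if and only if $d+|\kappa|^3h^{3/2}=O(\varepsilon)$.*

**Remark 1.** The order of $D^*$ is therefore the same for all $\rho\ne0$. For such $\rho$, no radial law satisfying (1) and no choice of centering and scaling gives an error $o(h^{3/2})$.

The next result concerns the normalization used in [2].

**Theorem 3.** *Let $i\in\{1,2\}$.*

(i) *For every radial law, every $x>0$ with $\bar F(x)>0$, and every $a>0$,*
$$\Delta_i(x,a)\le 2\,\delta(x,a)+\frac{2a}{(1-\rho^2)x}. \tag{5}$$

(ii) *Assume (1), and let $\varepsilon$ be positive and nonincreasing, with $h=O(\varepsilon)$. Then $\Delta_i(x,\psi(x))=O(\varepsilon(x))$ if and only if $\delta(x,\psi(x))=O(\varepsilon(x))$.*

(iii) *Under Assumption 1, $\Delta_i(x,\psi(x))=O(\chi+h)$. If $\Theta$ is bounded, then also $\delta(x,\psi(x))=O(\chi+h)$.*

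**Remark 2.** Part (iii) contains Theorem 1 and makes it uniform on the whole line. Part (ii) replaces Assumption 1 by a condition that is necessary as well as sufficient.

For smooth radial tails, further terms remove the remainder $O(h)$.

**Theorem 4.** *Let $N\ge1$. Assume that $\bar H(x)=\bar H(x_0)\exp\{-\int_{x_0}^x\mathrm ds/\psi(s)\}>0$ for $x\ge x_0$, where $\psi>0$ is of class $C^N$ and $\psi(x)=o(x)$. Assume also that $\vartheta_k=x^k\psi^{(k)}(x)/\psi(x)$ is bounded for $1\le k\le N$. Then, uniformly in $z\in\mathbb R$,*
$$\theta\bigl(x,\rho x+\sigma z\sqrt{x\psi(x)}\bigr)=\Phi(z)-\varphi(z)\sum_{j=1}^{2N-1}h^{j/2}p_j+O(h^N), \tag{6}$$
*where $p_j$ is a universal polynomial in $z,\kappa,\vartheta_1,\dots,\vartheta_{\lfloor j/2\rfloor}$. The first three are*
$$p_1=\kappa,\qquad p_2=\kappa^2z+\tfrac18(1+\vartheta_1)(z^3+3z),$$
$$p_3=\kappa^3(z^2-1)-2\kappa+\tfrac18\kappa(1+\vartheta_1)(z^4+4z^2+5).$$

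### 2.2. Remarks and examples

The proofs rest on an exact expression for $\theta$ in terms of the marginal tail. For real $b$ and $c\ne0$, define the signed measure
$$\mu_{b,c}(\mathrm du)=\frac{bc\,\mathbf 1\{u>r\}\,\mathrm du}{\pi(u^2-b^2)\sqrt{u^2-r^2}},\qquad r=\sqrt{b^2+c^2}.$$
Set also $\mu_{b,0}=\frac12\operatorname{sgn}(b)\delta_{|b|}$, where $\delta_u$, with a subscript, is the unit mass at $u$.

**Lemma 1.** *Let $x>0$, $\bar F(x)>0$ and $y\in\mathbb R$. Put $w=(y-\rho x)/\sigma$ and $v=(x-\rho y)/\sigma$. Then*
$$1-\theta(x,y)=\mathbf 1\{w<0\}+\int\bar F_x\,\mathrm dM,\qquad M=\mu_{x,w}+\mu_{y,v}+\operatorname{sgn}(y)\mathbf 1\{v<0\}\delta_{|y|}. \tag{7}$$
*The measure $M$ is carried by $[x,\infty)$ and has total variation at most $2$. Consequently, if $\theta^\circ$ and $\bar F_x^\circ$ correspond to another radial law and the same $\rho$, then*
$$\sup_y|\theta(x,y)-\theta^\circ(x,y)|\le2\,\|\bar F_x-\bar F^\circ_x\|_x . \tag{8}$$

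**Remark 3.** The proof splits a quadrant into two wedges, as in Owen [13] and in [2], where the wedges are expressed through $\bar H$. We also use the classical fractional integral relation between $\bar H$ and $\bar F$; see [11]. For independent Gaussian variables, (7) is a product formula of the kind underlying Kucharczak's generalized convolution; see [4].

**Example 1 (Smooth tails).** Theorem 4 applies, for every $N$, to the five laws in Table 1 of [2] that satisfy (1). Whenever it applies with $N=2$,
$$D(x)=c_0\Bigl|\psi'(x)+\frac{\psi(x)}x\Bigr|+O(h^{3/2}),\qquad c_0=\frac18\min_{b\in\mathbb R}\sup_z|z^3-bz|\varphi(z)>0. \tag{9}$$
For $\bar H(x)=\exp(-x^\beta)$ with $\beta\neq2$, this gives $D(x)\sim c_0|2-\beta|\beta^{-1}x^{-\beta}$.

**Example 2 (A discrete radius).** Let $\bar H(x)=\exp(-\lfloor x\rfloor^\beta)$ with $0<\beta<1$, and let $\psi(x)=x^{1-\beta}/\beta$. This law is of the type considered in [2, Example 1]. Its jumps have relative size of order $1/\psi$, so any $\chi$ in Assumption 1 is at least of that order. The best remainder that Theorem 1 can give is thus $O(x^{-\beta}+x^{-(1-\beta)})$. The true order is
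$$D^*(x)\asymp\sup_{x'\ge x}\Delta_2(x',\psi(x'))\asymp x^{-\beta}+x^{-3(1-\beta)/2}. \tag{10}$$
For $\rho\ne0$, the correction term is of order $x^{-\beta/2}$. It dominates the remainder exactly when $\beta<3/4$, whereas Theorem 1 shows this only for $\beta<2/3$.

## 3. Extension to higher dimensions

Let $(X,\mathbf W)$ be spherically distributed in $\mathbb R^{1+n}$. Let $\mathbf Y=\boldsymbol\rho X+A\mathbf W$, where $\boldsymbol\rho\in\mathbb R^n$ and $A$ is an invertible matrix. Write $\Phi_A$ for the distribution function of $N(0,AA^\top)$. Let $D_n(x)$ be the uniform distance from $\mathbf y\mapsto\mathbb P(\mathbf Y\le\mathbf y\mid X>x)$ to the set of nondegenerate Gaussian distribution functions. The quantities $d$ and $\delta$ are defined from $X$ as before.

**Theorem 5.** *There is a constant $C$, depending only on $n$, $\boldsymbol\rho$ and $A$, such that for all $x,a>0$ with $\bar F(x)>0$,*
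$$\sup_{\mathbf z}\bigl|\mathbb P\{\mathbf Y\le\boldsymbol\rho(x+a)+\sqrt{xa}\,\mathbf z\mid X>x\}-\Phi_A(\mathbf z)\bigr|\le C\{\delta(x,a)+a/x\}.$$
*If (2) holds, then $D_n^*\asymp(d+|\boldsymbol\rho|^3h^{3/2})^*$ as $x\to\infty$.*

## 4. Concluding remarks

In an elliptical model, the accuracy of the Gaussian approximation of $\theta$ can be read from one margin. By (7), when $\rho$ is known, any estimator of the marginal excess law yields an estimator of $\theta(x,\cdot)$ with at most twice its uniform error. The lower bound (4) concerns the largest error over thresholds beyond $x$, because its proof compares neighboring thresholds. We do not claim it at each single threshold.

## Appendix

For $f\ge0$ and $u>0$, define
$$Kf(u)=\frac1\pi\int_0^{\pi/2}f\Bigl(\frac u{\cos\alpha}\Bigr)\mathrm d\alpha=\frac u\pi\int_u^\infty\frac{f(s)\,\mathrm ds}{s\sqrt{s^2-u^2}},$$
and extend $K$ by linearity. Then $\bar F=K\bar H$.

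**Proof of Lemma 1.** Let $b,c>0$ and $s>r$. The substitution $u^2=r^2\cos^2\alpha+s^2\sin^2\alpha$ gives
$$\int_r^s\frac{u\,\mu_{b,c}(\mathrm du)}{\sqrt{s^2-u^2}}=\frac{bc}\pi\int_0^{\pi/2}\frac{\mathrm d\alpha}{c^2\cos^2\alpha+(s^2-b^2)\sin^2\alpha}=\frac b{2\sqrt{s^2-b^2}} .$$
By Fubini's theorem,
$$\int Kf\,\mathrm d\mu_{b,c}=\frac b{2\pi}\int_r^\infty\frac{f(s)\,\mathrm ds}{s\sqrt{s^2-b^2}}=\frac1{2\pi}\int_{\arctan(c/b)}^{\pi/2}f\Bigl(\frac b{\cos\alpha}\Bigr)\mathrm d\alpha. \tag{11}$$
This also holds for $c=0$.

For $b>0$, let $T(b,c)=\mathbb P(X>b,\ bW>cX)$. Take $f=\bar H$ in (11), and use $T(b,c)+T(b,-c)=\bar F(b)$. For every real $c$, we obtain
$$T(b,c)=\mathbf 1\{c<0\}\bar F(b)+\int\bar F\,\mathrm d\mu_{b,c}. \tag{12}$$

For $y>0$, split $\{X>x,Y>y\}$ according to the sign of $Y/y-X/x$. Since $(X,Y)$ is exchangeable, the two parts have probabilities $T(x,w)$ and $T(y,v)$. For $y<0$, apply this to $(X,-Y)$ and subtract from $\bar F(x)$. In both cases,
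$$\mathbb P(X>x,Y>y)=T(x,w)+\operatorname{sgn}(y)T(|y|,v).$$
For $y=0$, the probability is $T(x,w)$. Now (12) gives (7).

We have $x^2+w^2=y^2+v^2$, and $v<0$ implies $|y|>x$. Hence $M$ is carried by $[x,\infty)$. For $c\neq0$, differentiation shows that
$$|\mu_{b,c}|((r,u])=\frac1\pi\arctan\frac{|b|\sqrt{u^2-r^2}}{|c|\,u}\le\frac12. \tag{13}$$
So $M$ has total variation at most $2$. It does not depend on $H$, and (8) follows. □

We need a rescaled form of $\mu_{x,w}$. For $s>0$, let
$$\nu_s(\mathrm dt)=\frac{\sqrt s\,\mathbf 1\{t>s\}\,\mathrm dt}{2\pi t\sqrt{t-s}} .$$
If $w=z/\sqrt\lambda\ne0$, the change of variable $t=\lambda(u^2-x^2)/2$ gives
$$\mu_{x,w}(\mathrm du)=\operatorname{sgn}(z)\,\frac xu\,\nu_{z^2/2}(\mathrm dt). \tag{14}$$
The substitution $t=s/\cos^2\alpha$ gives
$$\int e^{-lt}\nu_s(\mathrm dt)=\frac1\pi\int_0^{\pi/2}e^{-ls/\cos^2\alpha}\,\mathrm d\alpha=\bar\Phi(\sqrt{2ls}),\qquad l\ge0. \tag{15}$$
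The last equality is Craig's formula [5], that is, $\bar F=K\bar H$ for the Gaussian law. Differentiating at $l=1$, we get, for $z>0$,
$$\int te^{-t}\,\mathrm d\nu_{z^2/2}=\tfrac12z\varphi(z),\qquad\int t^2e^{-t}\,\mathrm d\nu_{z^2/2}=\tfrac14(z^3+z)\varphi(z). \tag{16}$$

The next lemma collects the facts needed about Gaussian pairs.

**Lemma 2.** *Let $\theta^\circ$ correspond to the centered Gaussian pair with correlation $\rho$ and variances $1/\lambda=xa$. In this lemma, $h$ stands for $a/x$.*

(a) *For $t\ge0$, $|G_{x,\lambda}(x+at)-e^{-t}|\le0.6h$.*

(b) *For all $z$, $|\theta^\circ(x,\rho x+\rho a+\sigma z\sqrt{xa})-\Phi(z)|\le(0.6|\kappa|+3\kappa^2/8)h$.*

(c) *As $h\to0$, there are $m_1\to0$ and $s_1\to1$ such that, uniformly in $z$,*
$$\theta^\circ(x,\rho x+\sigma z\sqrt{xa})=\Phi\Bigl(\frac{z-m_1}{s_1}\Bigr)-\frac{\kappa^3h^{3/2}}3\{(z^2-1)\varphi(z)+o(1)\}.$$

(d) *$G_{x,\lambda}(u)$ is nonincreasing in $\lambda$. As $h\to0$ and $\gamma\to0$, uniformly in $t=\lambda(u^2-x^2)/2\ge0$,*
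$$G_{x,\lambda}(u)=e^{-t}+o(1),\qquad G_{x,\lambda e^\gamma}(u)-G_{x,\lambda}(u)=-\gamma\{te^{-t}+o(1)\}.$$

**Proof.** Given $X>x$, the variable $\xi=(X-x)/a$ has a density proportional to $e^{-t-ht^2/2}$ on $(0,\infty)$. Hence
$$\mathbb P(\xi>t)=e^{-t}\,\mathbb E\,e^{-h(t^2/2+t\xi)}\le e^{-t}.$$
It follows that $\mathbb E\xi\le1$, that $\mathbb E(\xi-1)^2\le3$, and that
$$0\le e^{-t}-\mathbb P(\xi>t)\le h(t+t^2/2)e^{-t}\le0.6h .$$
This proves (a). It also gives $0\le1-\mathbb E\xi\le\min(1,2h)\le\sqrt{2h}$.

Since $X$ and $W$ are independent,
$$\theta^\circ(x,\rho x+\sigma z\sqrt{xa})=\mathbb E\,\Phi(z-\kappa\sqrt h\,\xi).$$
Taylor's formula, with $\varphi\le0.4$ and $|\varphi'|\le1/4$, gives (b).

For (c), replace $\xi$ by a normal variable with the same mean and variance. The expectation becomes $\Phi\{(z-m_1)/s_1\}$, with $m_1=\kappa\sqrt h\,\mathbb E\xi$ and $s_1^2=1+\kappa^2h\operatorname{Var}\xi$. Expanding around $z-m_1$, the original expectation minus the new one is
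$$-\tfrac16\kappa^3h^{3/2}\,\mathbb E(\xi-\mathbb E\xi)^3\,\varphi''(z-m_1)+O(\kappa^4h^2).$$
Since $\mathbb E(\xi-\mathbb E\xi)^3\to2$, (c) follows.

For (d), let $q=\varphi/\bar\Phi$. This function is increasing, with $q(p)\sim p$ and $q'(p)\to1$ as $p\to\infty$. We have
$$\Lambda:=-\log G_{x,\lambda}(u)=\int_x^u\sqrt\lambda\,q(\sqrt\lambda s)\,\mathrm ds .$$
So $\Lambda$ increases with $\lambda$. As $\lambda x^2=1/h\to\infty$, both $\Lambda$ and $\lambda\partial_\lambda\Lambda$ equal $t(1+o(1))$, uniformly in $u$. Thus $G_{x,\lambda}=e^{-t}+o(1)$ and $\lambda\partial_\lambda G_{x,\lambda}=-te^{-t}+o(1)$. Integrating with respect to $\log\lambda$ completes the proof. □

We also use an elementary fact. If the distribution functions of $N(m_1,s_1^2)$ and $N(m_2,s_2^2)$ differ by at most a sufficiently small $\epsilon$, then
$$|m_2-m_1|+|s_2-s_1|\le Cs_1\epsilon, \tag{17}$$
with $C$ universal. To see this, evaluate both functions at $m_1$ and $m_1+s_1$, and invert $\Phi$.

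**Proof of Theorem 2.** By (2) and Lemma 2(a), $d(x)\to0$. The function $\lambda\mapsto\|\bar F_x-G_{x,\lambda}\|_x$ is continuous and tends to $1$ at $0$ and at $\infty$. For large $x$, it therefore has a minimizer $\lambda_x$.

For fixed $p>0$, Lemma 2(a) gives $G_{x,p/(x\psi)}(x+\psi)\to e^{-p}$, while $G_{x,\lambda_x}(x+\psi)\to e^{-1}$. Monotonicity in $\lambda$ yields $\lambda_x\sim1/\{x\psi(x)\}$.

Let $\theta^\circ$ correspond to the Gaussian pair with variances $1/\lambda_x$. Then (8) and Lemma 2(c) prove (3).

We turn to (4). Put
$$S(x)=\kappa^3h(x)^{3/2},\qquad\eta=\eta(x)=(d+|S|)^*(x).$$
The function $\eta$ is nonincreasing and tends to $0$. We may assume that it is positive, since otherwise (4) is trivial. Below, $C$ denotes universal constants, and $C_L$ denotes constants depending only on a fixed integer $L\ge1$. Limits are taken as $x\to\infty$, and inequalities are asserted for large $x$. Define
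$$u_x(t)=\sqrt{x^2+2t/\lambda_x},\qquad e_x=\bar F_x-G_{x,\lambda_x},\qquad f_x(t)=e_x(u_x(t)).$$
Then $|f_x|\le\eta$, and $\bar F_x(u_x(t))=e^{-t}+o(1)$ uniformly in $t$.

*Step 1: the far tail of $f_x$.* For $u\ge x'\ge x$, we have $\bar F_x(u)=\bar F_x(x')\bar F_{x'}(u)$, and similarly for $G_{x,\lambda}$. Hence
$$e_x(u)=\bar F_x(x')\bigl\{e_{x'}(u)+G_{x',\lambda_{x'}}(u)-G_{x',\lambda_x}(u)\bigr\}+e_x(x')G_{x',\lambda_x}(u). \tag{18}$$
Let $x'=u_x(\tau)$ with $0\le\tau\le L$, and let $\gamma=\log(\lambda_{x'}/\lambda_x)$. By (18),
$$\|G_{x',\lambda_{x'}}-G_{x',\lambda_x}\|_{x'}\le\{1+2e^\tau+o(1)\}\eta .$$
The monotonicity and the first estimate in Lemma 2(d) show that $\gamma\to0$. The second estimate, taken at $t=1$, then gives
$$|\gamma|\le Ce^\tau\eta,\qquad\text{uniformly in }\tau\in[0,L]. \tag{19}$$

For fixed integers $k\ge0$, let $x_k=u_x(k)$. Then $x_{k+1}=u_{x_k}(\tau_k)$, where $\tau_k=\lambda_{x_k}/\lambda_x\to1$. Applying (19) to successive points gives $|\log(\lambda_{x_k}/\lambda_x)|\le Ck\eta$. By (18) and Lemma 2(d),
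$$|e_x(u)|\le C(k+1)e^{-k}\eta+|e_x(x_k)|\,G_{x_k,\lambda_x}(u),\qquad u\ge x_k .$$
Take $u=x_{k+1}$. The numbers $a_k=\limsup|e_x(x_k)|/\eta$ satisfy
$$a_0=0,\qquad a_{k+1}\le C(k+1)e^{-k}+a_k/e .$$
Thus $a_k\le Ck^2e^{-k}$, and consequently
$$\limsup_{x\to\infty}\ \eta^{-1}\sup_{t\ge k}|f_x(t)|\le C(k+1)^2e^{-k}. \tag{20}$$

*Step 2: separation of the even and odd parts.* Fix $z\ne0$, and let $y=\rho x+\sigma z/\sqrt{\lambda_x}$. In Lemma 1, we then have $w=z/\sqrt{\lambda_x}$, $v/x\to\sigma$ and $y/x\to\rho$. Therefore
$$\theta(x,y)-\theta^\circ(x,y)=-\int e_x\,\mathrm d\mu_{x,w}-\int e_x\,\mathrm d\mu_{y,v}.$$
By (13), $|\mu_{y,v}|([x,x_k])\to0$ for each $k$. Together with (20), this shows that the second integral is $o(\eta)$. By (14) and dominated convergence, the first integral is $\operatorname{sgn}(z)\int f_x\,\mathrm d\nu_{z^2/2}+o(\eta)$. Lemma 2(c) now gives
$$\theta(x,y)=\Phi\Bigl(\frac{z-m_1}{s_1}\Bigr)-\frac S3(z^2-1)\varphi(z)-\operatorname{sgn}(z)\int f_x\,\mathrm d\nu_{z^2/2}+o(\eta). \tag{21}$$

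Choose $m_2$ and $s_2$, depending on $x$, such that
$$\sup_z|\theta(x,y)-\Phi\{(z-m_2)/s_2\}|\le D(x)+\eta^2 .$$
By (3) and its proof, the two normal distribution functions differ by at most $5\eta$. By (17), the differences $\alpha_x=m_2-m_1$ and $\beta_x=s_2-s_1$ satisfy $|\alpha_x|+|\beta_x|\le C\eta$. Since $(m_1,s_1)\to(0,1)$,
$$\Phi\Bigl(\frac{z-m_2}{s_2}\Bigr)=\Phi\Bigl(\frac{z-m_1}{s_1}\Bigr)-(\alpha_x+\beta_xz)\varphi(z)+o(\eta).$$
Comparison with (21) gives, for each fixed $z\neq0$,
$$\Bigl|\operatorname{sgn}(z)\int f_x\,\mathrm d\nu_{z^2/2}-\beta_xz\varphi(z)+\Bigl\{\frac S3(z^2-1)-\alpha_x\Bigr\}\varphi(z)\Bigr|\le D(x)+o(\eta).$$
The even and odd parts in $z$ of the expression between the bars satisfy the same bound. The even part, at $z=1$ and $z=2$, yields
$$|S(x)|\le CD(x)+o(\eta). \tag{22}$$
Put $g_x(t)=f_x(t)-2\beta_xte^{-t}$, so that $|g_x|\le C\eta$. By (16), the odd part yields
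$$\Bigl|\int g_x\,\mathrm d\nu_s\Bigr|\le D(x)+\eta\,\omega_x(s),\qquad s>0, \tag{23}$$
where $0\le\omega_x\le C$ and $\omega_x(s)\to0$ for each $s$.

*Step 3: Abel inversion.* Let $j$ be of class $C^1$, with support in $[1,L+4]$, and let $\|j\|=\sup|j|+\sup|j'|$. Define
$$\ell(s)=\frac2{\sqrt s}\int_0^s\frac{\{pj(p)\}'}{\sqrt{s-p}}\,\mathrm dp .$$
This function vanishes on $(0,1]$ and satisfies $|\ell(s)|\le C_L\|j\|(1+s)^{-2}$. The bound is immediate for $s\le L+5$, and follows from an integration by parts for larger $s$.

Since $\int_p^t\{(s-p)(t-s)\}^{-1/2}\mathrm ds=\pi$, Fubini's theorem gives
$$\int_0^\infty\ell(s)\int g_x\,\mathrm d\nu_s\,\mathrm ds=\int g_x(t)j(t)\,\mathrm dt .$$
By (23) and dominated convergence,
$$\Bigl|\int g_x(t)j(t)\,\mathrm dt\Bigr|\le C_L\|j\|\{D(x)+o(\eta)\}, \tag{24}$$
where the term $o(\eta)$ does not depend on $j$.

*Step 4: from averages to values.* Fix a $C^1$ function $j$ with support in $[2,3]$ such that
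$$\int j(t)e^{-t}\,\mathrm dt=1,\qquad\int j(t)\,te^{-t}\,\mathrm dt=0 .$$
Let $\tau$, $x'$ and $\gamma$ be as in (19). Apply (18) at $u=u_x(\tau+t)=u_{x'}(e^\gamma t)$. By Lemma 2(d), uniformly in $\tau\in[0,L]$ and $t\in[2,3]$,
$$f_x(\tau+t)=e^{-\tau}\{f_{x'}(e^\gamma t)-\gamma te^{-t}\}+f_x(\tau)e^{-t}+o(\eta).$$
In terms of $g_x$ and $g_{x'}$, this reads
$$g_x(\tau)e^{-t}=g_x(\tau+t)-e^{-\tau}g_{x'}(e^\gamma t)+e^{-\tau}(2\beta_x-2\beta_{x'}+\gamma)\,te^{-t}+o(\eta).$$
Multiply by $j(t)$ and integrate. The left side becomes $g_x(\tau)$, and the third term on the right vanishes. The first two terms are bounded by (24), applied at $x$ to $j(\cdot-\tau)$ and at $x'$ to $e^{-\gamma}j(e^{-\gamma}\,\cdot)$. Since $\eta(x')\le\eta(x)$,
$$\sup_{0\le\tau\le L}|g_x(\tau)|\le C_LD^*(x)+o(\eta). \tag{25}$$

*Step 5: conclusion.* Let $\lambda=\lambda_xe^{-2\beta_x}$. By Lemma 2(d), uniformly in $t\ge0$,
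$$(\bar F_x-G_{x,\lambda})(u_x(t))=g_x(t)+o(\eta).$$
Hence $d(x)\le\sup|g_x|+o(\eta)$. On $[0,L]$, use (25). On $[L,\infty)$, use (20) and $|\beta_x|\le C\eta$. Adding (22), we obtain
$$d(x)+|S(x)|\le C_LD^*(x)+\{C(L+1)^2e^{-L}+o(1)\}\eta(x).$$
Choose a universal $L$ with $C(L+1)^2e^{-L}\le1/4$. Then $d+|S|\le C_LD^*+\eta/2$ near infinity. The right side is nonincreasing, so taking suprema gives $\eta\le C_LD^*+\eta/2$. This proves (4). □

**Proof of Theorem 3.** (i) Taylor's formula for $\Phi(z-\kappa\sqrt{a/x})$ gives
$$|\Delta_1(x,a)-\Delta_2(x,a)|\le\kappa^2a/(8x). \tag{26}$$
By (8), Lemma 2(a), Lemma 2(b) and (26), both $\Delta_i(x,a)$ are at most
$$2\delta(x,a)+(1.2+0.6|\kappa|+\kappa^2/2)\,a/x .$$
The factor in parentheses is at most $2(1+\kappa^2)=2/\sigma^2$.

(ii) Sufficiency follows from (i). For necessity, we may assume that $\varepsilon\to0$ and, by (26), that $i=2$. Then $D=O(\varepsilon)$, so $d=O(\varepsilon)$ by Theorem 2.

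Let $a=1/(x\lambda_x)\sim\psi(x)$. Lemma 2(a) gives $\delta(x,a)=O(\varepsilon)$, and (i) gives $\Delta_2(x,a)=O(\varepsilon)$. The laws $N(\rho x+\rho a,\sigma^2xa)$ and $N(\rho x+\rho\psi,\sigma^2x\psi)$ are thus at uniform distance $O(\varepsilon)$. By (17), $a/\psi=1+O(\varepsilon)$. Finally,
$$\delta(x,\psi)\le\delta(x,a)+|\log(a/\psi)|=O(\varepsilon).$$

(iii) Write $\psi=\psi(x)$ and $u=x+t\psi$. Define $f_0(u)=e^{-t}$ and $f_1(u)=\Theta(t)$. Assumption 1 gives $|\bar F/\bar H(x)-Kf_0|\le\chi Kf_1$ on $[x,\infty)$. A change of variable gives
$$Kf(u)=\frac1\pi\sqrt{\frac\psi u}\int_0^\infty\frac{f(u+p\psi)\,\mathrm dp}{(1+p\psi/u)\sqrt{2p+p^2\psi/u}} .$$
Hence, uniformly in $t\ge0$,
$$Kf_0(u)=\sqrt{\frac h{2\pi}}\,\{e^{-t}+O(h)\},\qquad Kf_1(u)\le\sqrt h\int_0^\infty\frac{\Theta(t+p)}{\sqrt p}\,\mathrm dp .$$
The last integral is finite at $t=0$. Therefore $\bar F(x)\sim\bar H(x)\sqrt{h/(2\pi)}$, and
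$$\bar F_x(u)=e^{-t}+O\bigl(\chi+h+\chi h^{-1/2}Kf_1(u)\bigr). \tag{27}$$
If $\Theta$ is bounded, that integral is bounded in $t$, and so $\delta(x,\psi)=O(\chi+h)$.

For general $\Theta$, first let $|y|\le x$. Then $v>0$, and (11) gives
$$\int Kf_1\,\mathrm d|M|\le Kf_1(x)=O(\sqrt h).$$
Let $\theta^\circ$ be as in Lemma 2, with $a=\psi$. By (7), (27) and Lemma 2(a), $\theta-\theta^\circ=O(\chi+h)$ uniformly in $|y|\le x$. By Chebyshev's inequality, the law $\theta^\circ(x,\cdot)$ has mass $O(h)$ outside $(-x,x)$. Monotonicity thus extends the estimate to all $y$. Lemma 2(b) and (26) complete the proof. □

**Proof of Theorem 4.** Let $\lambda=1/\{x\psi(x)\}$ and $t=\lambda(u^2-x^2)/2$, so that $u=x\sqrt{1+2ht}$. Then
$$J(t):=\frac{x^2\bar H(u)}{u^2\bar H(x)}=\frac1{1+2ht}\exp\Bigl\{-\int_0^t\omega(hp)\,\mathrm dp\Bigr\},\qquad\omega(q)=\frac{\psi(x)}{\sqrt{1+2q}\,\psi(x\sqrt{1+2q})} .$$
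By the assumption on the $\vartheta_k$, the function $\omega$ and its first $N$ derivatives are bounded on $[0,1]$, and $\omega\ge c_1>0$ there, uniformly in large $x$. Moreover, $\omega(0)=1$, $\omega'(0)=-(1+\vartheta_1)$, and $\omega^{(k)}(0)$ is a polynomial in $\vartheta_1,\dots,\vartheta_k$.

For $ht\le1$, expand $J(t)$ in the parameter $h$, keeping the function $\omega$ fixed. The remainder after order $N-1$ is $O(h^N(1+t)^{2N}e^{-c_1t})$. For $ht>1$, we have $J(t)\le e^{-c_1/h}/(1+2ht)$. Consequently, uniformly in $t\ge0$,
$$J(t)=e^{-t}\sum_{k=0}^{N-1}h^kQ_k(t)+O\Bigl(\frac{h^N}{1+t}\Bigr).$$
Here $Q_k$ is a polynomial in $t,\vartheta_1,\dots,\vartheta_k$, with $Q_0=1$ and $Q_1=(1+\vartheta_1)t^2/2-2t$.

Let $Z$ be standard normal. Since $\bar F=K\bar H$, the function $\bar F(u)/u$ equals a factor depending only on $x$ times
$$\int_0^\infty\frac{J(t+p)}{\sqrt{\pi p}}\,\mathrm dp=e^{-t}\sum_{k=0}^{N-1}h^k\,\mathbb EQ_k(t+Z^2/2)+O\Bigl(\frac{h^N}{\sqrt{1+t}}\Bigr).$$
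Divide by the value at $t=0$, and note that $u/x\le\sqrt{1+t}$ for large $x$. Uniformly in $u\ge x$, we get
$$\bar F_x(u)=\frac ux\,e^{-t}P(t)+O(h^N),\qquad P=1+\sum_{k=1}^{N-1}h^kP_k .$$
Each $P_k$ is a polynomial in $t,\vartheta_1,\dots,\vartheta_k$ that vanishes at $t=0$, and $P_1=(1+\vartheta_1)(t^2+t)/2-2t$.

Insert this into (7), with $w=z/\sqrt\lambda$ and $0<|z|\le h^{-1/4}$. For large $x$, we have $1-\kappa\sqrt hz\ge1/2$, so that $v=\sigma x(1-\kappa\sqrt hz)>0$. The remainder contributes $O(h^N)$.

By (14) and the derivatives of (15), the indicator and $\mu_{x,w}$ together contribute
$$\bar\Phi(z)+\varphi(z)\sum_{k=1}^{N-1}h^kq_k(z),$$
where the $q_k$ are odd polynomials in $z$. By (16), $q_1=(1+\vartheta_1)(z^3+3z)/8-z$.

The substitution $t=z^2/2+p$ shows that $\mu_{y,v}$ contributes
$$\frac yx\int_0^\infty\frac{e^{-z^2/2-p}P(z^2/2+p)\,\sqrt\lambda\,v}{\pi(\lambda v^2+2p)\sqrt{2p}}\,\mathrm dp=\varphi(z)\,\mathbb E\Bigl[P\Bigl(\frac{z^2+Z^2}2\Bigr)B\Bigr],$$
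where
$$B=\frac{\sqrt h\,(\kappa+\sqrt hz)(1-\kappa\sqrt hz)}{(1-\kappa\sqrt hz)^2+(1+\kappa^2)hZ^2}.$$
Finite geometric series expand $B$ in powers of $\sqrt h$ up to order $2N-1$, with polynomial coefficients. The remainder is at most $h^N$ times a polynomial in $|z|$ and $|Z|$. The first terms are
$$\kappa\sqrt h+(1+\kappa^2)zh+\kappa(1+\kappa^2)(z^2-Z^2)h^{3/2}.$$
Also,
$$\mathbb EP_1\{(z^2+Z^2)/2\}=\tfrac18(1+\vartheta_1)(z^4+4z^2+5)-z^2-1 .$$
Collecting powers of $\sqrt h$ proves (6), with the stated $p_1,p_2,p_3$, for $0<|z|\le h^{-1/4}$. The case $z=0$ follows by continuity.

For $|z|\ge h^{-1/4}$, the expansion is within $O(h^N)$ of $\mathbf 1\{z>0\}$. By monotonicity, so is the left side of (6). □

**Proof of (9).** Apply (6) with $N=2$ at $z+\kappa\sqrt h$. Uniformly in $z$,
$$r_2(x,\psi(x),z)=-h\varphi(z)\bigl\{\tfrac12\kappa^2z+\tfrac18(1+\vartheta_1)(z^3+3z)\bigr\}+O(h^{3/2}).$$
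By (17), only normal laws whose standardized parameters are within $O(h)$ of $(0,1)$ matter in $D(x)$. Their distribution functions are $\Phi(z)+(\alpha+\alpha'z)\varphi(z)+O(h^2)$, where $\alpha$ and $\alpha'$ are arbitrary numbers of order $O(h)$. The leading term of $r_2$ is odd in $z$, so $\alpha=0$ is optimal. Optimizing over $\alpha'$ gives (9), because $h(1+\vartheta_1)=\psi/x+\psi'$. □

**Proof of (10).** Let $\bar H_1(s)=\exp\{-(s-1/2)^\beta\}$ for $s\ge1/2$, and let $f=\bar H-\bar H_1$. On $[n,n+1)$, we have $\bar H=\bar H_1(n+1/2)$.

By the mean value theorem, $\sup_{s\ge u}|f(s)|=O(\bar H(u)/\psi(u))$. The midpoint rule gives $|\int_n^{n+1}f|\le\bar H_1''(n)$. By summation, the integral of $f$ over any subinterval of $[u,\infty)$ is also $O(\bar H(u)/\psi(u))$.

The kernel of $K$ is decreasing in $s$ and is at most $\{u(s-u)\}^{-1/2}$. Use the first bound on $[u,u+1]$, and the second mean value theorem on $[u+1,\infty)$. This gives
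$$Kf(u)=O\bigl(u^{-1/2}\bar H(u)/\psi(u)\bigr).$$

The law $H_1$ is of Von Mises type. Its auxiliary function $\psi_1(x)=\psi(x-1/2)$ is increasing, and $\psi_1'$ decreases to $0$. For such laws, Lemma 1 of [2] gives Assumption 1 with $\chi=O(\psi_1')$, which is $O(h)$ here, and with $\Theta$ bounded. In particular, $K\bar H_1(x)\asymp\sqrt h\,\bar H(x)$, by the proof of Theorem 3(iii).

The functions $\bar F_x$ associated with $H$ and $H_1$ therefore differ by $O(\psi^{-3/2})$, uniformly. Since $\psi_1/\psi=1+O(h)$, parts (iii) and (i) of Theorem 3 give
$$D(x)\le\Delta_2(x,\psi(x))=O(h+\psi^{-3/2}).$$
On the other hand, (8), together with (9) applied to $H_1$, gives $D(x)\ge c_1h-O(\psi^{-3/2})$ for some $c_1>0$. It remains to show that $D^*$ is at least of order $\psi^{-3/2}$.

The masses $a_k=\mathbb P(R=k)$ decrease for $k\ge1$, and $a_k\sim\bar H(k)/\psi(k)$. We have
$$\bar F(u)=\frac1\pi\sum_{k>u}a_k\arccos(u/k).$$
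For $0<\epsilon\le1/2$, consider the second difference $\bar F(n-\epsilon)-2\bar F(n)+\bar F(n+\epsilon)$. The term $k=n$ contributes at least $\pi^{-1}a_n\sqrt{2\epsilon/n}$. The second derivative of $\arccos(u/k)$ is $-u(k^2-u^2)^{-3/2}$, so the terms $k>n$ contribute $O(\epsilon^2a_n/\sqrt n)$.

Fix $\epsilon$ small, and let $x=n-\epsilon$. The second difference of $\bar F_x$ is then at least of order $\psi^{-3/2}$. That of $G_{x,\lambda_x}$ is $O(\lambda_x^2x^2)=O(\psi^{-2})$. Hence $d(n-\epsilon)$ is at least of order $\psi(n)^{-3/2}$, and (4) completes the proof. □

**Proof of Theorem 5.** We first extend (8), by a reduction to facets in the spirit of Plackett [14].

Let $\Pi$ be a nonempty intersection of at most $m$ closed half-spaces in a Euclidean space, at distance $r$ from the origin. Let $\gamma_\Pi(t)$ be the standard Gaussian measure of $t\Pi$. We claim that
$$\gamma_\Pi(t)=\int\bar\Phi(tu)\,\mu_\Pi(\mathrm du),\qquad t>0, \tag{28}$$
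for a signed measure $\mu_\Pi$ on $[r,\infty)$ whose total variation is at most a constant $C_m$.

If $\Pi$ is the whole space, take $\mu_\Pi=2\delta_0$. If $\Pi$ has empty interior, take $\mu_\Pi=0$. Otherwise we use induction on $m$.

Let the facets $\Pi_i$ lie in the hyperplanes $\langle\mathbf z,\mathbf n_i\rangle=b_i$, where the $\mathbf n_i$ are inner unit normals. Put $\Pi_i'=\Pi_i-b_i\mathbf n_i$, which is an intersection of at most $m-1$ half-spaces of $\mathbf n_i^\perp$. The divergence theorem gives
$$\gamma_\Pi'(t)=-\sum_ib_i\varphi(tb_i)\gamma_{\Pi_i'}(t).$$
For $c\ge0$ and real $b$, formula (12) for the Gaussian pair with variances $t^{-2}$, together with oddness in $b$, gives
$$\int_t^\infty b\varphi(sb)\bar\Phi(sc)\,\mathrm ds=\int\bar\Phi(tu)\,\mu_{b,c}(\mathrm du).$$
Thus (28) holds with
$$\mu_\Pi=2\gamma_\Pi(\infty)\delta_0+\sum_i\int\mu_{b_i,c}\ \mu_{\Pi_i'}(\mathrm dc),\qquad C_m=2+mC_{m-1}/2 .$$
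This measure is carried by $[r,\infty)$. Indeed, $\gamma_\Pi(\infty)=0$ if $r>0$, and $b_i^2+\operatorname{dist}(0,\Pi_i')^2\ge r^2$. The claim is proved.

Now take
$$\Pi=\{(u,\mathbf w):u\ge x,\ \boldsymbol\rho u+A\mathbf w\le\mathbf y\},$$
and let $\mathbf U$ be uniform on the unit sphere of $\mathbb R^{1+n}$. The function
$$s\mapsto\mathbb P(s\mathbf U\in\Pi)-\int\mathbb P(sU_1>u)\,\mu_\Pi(\mathrm du)$$
is bounded and continuous on $[0,\infty)$. By (28), its integral against $s^ne^{-t^2s^2/2}\,\mathrm ds$ vanishes for every $t>0$. By uniqueness of Laplace transforms (see [6, Section XIII.1]), the function is zero.

Integrating over the radius gives $\mathbb P\{(X,\mathbf W)\in\Pi\}=\int\bar F\,\mathrm d\mu_\Pi$ for every spherical law. Hence (8) holds for the conditional distribution function of $\mathbf Y$, with $C_{n+1}$ in place of $2$.

For the spherical Gaussian vector with variances $xa$, the probability in the theorem equals
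$$\mathbb E\,\Phi_A\{\mathbf z-\sqrt{a/x}\,\boldsymbol\rho(\xi-1)\},$$
with $\xi$ as in the proof of Lemma 2. The partial derivatives of $\Phi_A$ of each order are bounded. The Taylor arguments in that proof therefore show that this function is within $Ca/x$ of $\Phi_A$. They also show that it is within $C|\boldsymbol\rho|^3(a/x)^{3/2}$ of a nondegenerate Gaussian distribution function.

The first bound and Lemma 2(a) prove the first assertion. The second bound, with $a=1/(x\lambda_x)$, gives $D_n=O(d+|\boldsymbol\rho|^3h^{3/2})$.

For the lower bound, $D_n$ dominates the distance $D$ of each pair $(X,Y_i)$. After rescaling $Y_i$, this is a pair as in Section 2, with $\kappa=\rho_i/\sqrt{(AA^\top)_{ii}}$. Apply (4), whose proof used only (2), to an index maximizing $|\rho_i|$. □
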